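# A SQUARE-ROOT LAW FOR BFGS WITH UPDATE SKIPPING ON QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how skipped updates affect the rate of convergence of quasi-Newton methods with exact line searches on strictly convex quadratics with condition number $\kappa$. For BFGS we prove a dimension-free error bound, valid for every skipping pattern, in which $r$ consecutive iterations with one matrix count as $\sqrt r$ accelerated steps. Its sublinear form is sharp up to an absolute constant whenever all these runs have even length. Skipping also separates methods that otherwise generate identical points. If every other update is skipped, the worst-case number of iterations needed to halve the error has order $\sqrt\kappa$ for BFGS and order $\kappa$ for DFP, and we find the order for every method between them. If updates are made with an even period, limited-memory BFGS with the $m$ latest pairs can need order $\kappa/m$ iterations for every halving. In contrast, two suitably merged pairs retain the full-memory BFGS bounds for every pattern.

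**Key words.** minimization, quasi-Newton, BFGS, DFP, update skipping, limited-memory, worst-case complexity

## 1. Introduction

Gibson, O'Leary and Nazareth [8] asked what information a quasi-Newton method can afford to lose, hoping that the answer would help explain the robustness of BFGS. Their criterion was termination on an $n$-dimensional quadratic with exact line searches. They proved that every full-memory Broyden method that skips $p$ updates stops within $n+p$ steps. They also observed in an example that termination disappears when the memory is limited as well. By this criterion skipping is equally harmless for BFGS and DFP, and it should not be combined with limited memory.

On a large problem the iteration is stopped long before step $n$, so what matters is the rate of convergence. We show that when rates are compared, both conclusions change. All of our results concern strictly convex quadratics, exact line searches and exact arithmetic.

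Suppose that the first $N$ iterations use $q$ successive matrices, for $r_1,\dots,r_q$ iterations respectively, and let

$$T=\sqrt{r_1}+\cdots+\sqrt{r_q}.\tag{1.1}$$

Let $\phi\in[0,1]$ be the Broyden parameter, with $\phi=0$ for BFGS and $\phi=1$ for DFP. Let $L$ be the largest eigenvalue of the Hessian and $R$ the initial distance to the minimizer. In §2 we prove that, for every pattern,

$$f(x_N)-f(x_*)\le\frac{LR^2}{2\max\{N,\,(1-\phi)T^2\}}.\tag{1.2}$$

For BFGS we also prove that the relative error in $f$ is at most $\exp(1/2-T/\sqrt\kappa)$.

In §3 we prove matching lower bounds. For each fixed $\phi<1$, (1.2) is sharp up to a constant for every pattern in which all $r_j$ are even. In particular, with equally spaced updates of even period, BFGS halves the error in the worst case when the number of iterations times the number of updates reaches order $\kappa$. When all $r_j=2$, (1.2) is sharp uniformly in $\phi\in[0,1]$. Thus skipping every other update costs BFGS a constant factor, while it reduces full-memory DFP to the complexity of steepest descent.

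In §4 we limit the memory. With an even update period, keeping the $m$ latest pairs can give an error ratio of $1-O(m/\kappa)$ at every iteration. We then give a method that stores only two pairs, both linear combinations of pairs that were not skipped. It has no parameters and satisfies the BFGS bounds of §2 for every pattern.

Earlier results on skipping include the termination theorems of Powell [16] and of [8]. Without skipping, our Broyden methods generate identical points [6], namely those of conjugate gradients [13], so their accelerated rate is classical. Recent global bounds for BFGS on nonquadratic functions [5, 10, 19] concern the method that makes every update. The differences between BFGS and DFP found in [3, 12, 18] come from inexact steps, whereas ours occurs with exact ones. Crowder and Wolfe [4] and Powell [17] showed that a wrong initial direction can make conjugate gradients converge only linearly, which is related in spirit to §4.1. We know of no earlier published bounds of the form (1.2) in terms of the skipping pattern, or of corresponding lower bounds.

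Several ideas are borrowed. Playing the decrease in $f$ against a distance to the solution is the mechanism in the conjugate gradient analysis of Karimi and Vavasis [11]. The description of steepest descent by measures, and the monotonicity of its rate, go back to Akaike [1] and Forsythe [7]. Two accumulated directions appear in the method of Nemirovsky and Yudin [14]. Other ways to merge quasi-Newton pairs are given in [2, 8, 9].

**Notation.** We minimize $f(x)=\frac12x^TAx-b^Tx$, where $A$ is symmetric positive definite with extreme eigenvalues $\mu$ and $L$, and $\kappa=L/\mu$. We write

$$e_k=x_k-x_*,\qquad g_k=Ae_k,\qquad F_k=e_k^TAe_k=2(f(x_k)-f(x_*)),\qquad R=\|e_0\|.$$

Norms and distances are Euclidean. Vectors $v,w$ are *conjugate* if $v^TAw=0$. The step is $s_k=x_{k+1}-x_k=-\alpha_kH_kg_k$, where $H_k=B_k^{-1}$ is symmetric positive definite and $\alpha_k$ is determined by $g_{k+1}^Ts_k=0$. We put $y_k=As_k$ and

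$$a_k=g_k^TH_kg_k,\qquad \delta_k=F_k-F_{k+1}=s_k^Ty_k=\alpha_ka_k,\qquad \theta_k=\delta_k/F_k.$$

A method that reaches $x_*$ stays there. We take $H_0=I$; a change of variables covers any other positive definite $H_0$. The letter $C$ and the constants in $O(\cdot)$ are absolute.

## 2. Rates for the Broyden Class with Update Skipping

At iteration $k$ the method either *skips*, setting $B_{k+1}=B_k$, or *updates*:

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\phi\,(s_k^TB_ks_k)\,v_kv_k^T,\qquad v_k=\frac{y_k}{s_k^Ty_k}-\frac{B_ks_k}{s_k^TB_ks_k}.$$

Here $\phi\in[0,1]$ is fixed. This is the parametrization of [3]; the one in [8] uses the inverse matrices. Since $B_ks_k=-\alpha_kg_k$ and the line search is exact, $v_k=g_{k+1}/\delta_k$, and the update becomes

$$B_{k+1}=B_k-\frac{g_kg_k^T}{a_k}+\frac{y_ky_k^T}{\delta_k}+\phi\,\frac{g_{k+1}g_{k+1}^T}{a_k}.\tag{2.1}$$

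We divide iterations $0,\dots,N-1$ into *blocks*, ending a block at each update. The decision at iteration $N-1$ does not affect $x_N$, so we count it as an update. The block lengths are $r_1,\dots,r_q$, and $T$ is given by (1.1).

### 2.1. The Effect of One Iteration

**LEMMA 2.1.** *Let $\Phi_k=e_k^TB_ke_k$, so that $\Phi_0=R^2$. Before termination,*

$$\alpha_k\ge1/L\quad\text{and}\quad\Phi_k\ge F_k^2/a_k,\tag{2.2}$$

$$\Phi_{k+1}=\Phi_k-\alpha_k(F_k+F_{k+1})\quad\text{and}\quad\theta_{k+1}\le\theta_k\qquad\text{if iteration }k\text{ skips},\tag{2.3}$$

$$\Phi_{k+1}=\Phi_k-(F_k^2-\phi F_{k+1}^2)/a_k\qquad\text{if iteration }k\text{ updates},\tag{2.4}$$

$$\Phi_k\le F_k/\mu\qquad\text{if }\phi=0.\tag{2.5}$$

*Proof.* Let $S_k$ be the span of the steps used in updates before iteration $k$, and let $S_k^c$ be the space of vectors conjugate to $S_k$. We claim that

1. $B_kw=Aw$ for $w\in S_k$, and $e_k\in S_k^c$;
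2. $v^TB_kv\ge\operatorname{dist}(v,S_k)^2$ for $v\in S_k^c$, with equality if $\phi=0$.

The first claim is the hereditary property in [8, Theorem 3.1]. Both are clear for $k=0$. Assume that they hold for $k$. For $w\in S_k$,

$$w^TAs_k=w^TB_ks_k=-\alpha_kw^Tg_k=0.$$

Hence $s_k,e_{k+1}\in S_k^c$, which settles the case of a skip.

In the case of an update, $g_k,y_k,g_{k+1}$ are orthogonal to $S_k$, while $B_{k+1}s_k=y_k$ and $g_{k+1}^Ts_k=0$. This gives the first claim. For $v\in S_{k+1}^c$ we have $y_k^Tv=0$, so

$$v^TB_{k+1}v=\min_t\,(v+ts_k)^TB_k(v+ts_k)+\phi\,(g_{k+1}^Tv)^2/a_k.$$

Since $v+ts_k\in S_k^c$, the second claim follows.

If $v\in S_k^c$, then $v^TAv=\min_{w\in S_k}(v+w)^TA(v+w)$. Therefore

$$\mu\operatorname{dist}(v,S_k)^2\le v^TAv\le L\operatorname{dist}(v,S_k)^2.$$

Taking $v=s_k$ gives $\alpha_k=s_k^TB_ks_k/s_k^TAs_k\ge1/L$, and taking $v=e_k$ gives (2.5). The Cauchy–Schwarz inequality gives $F_k^2=(g_k^Te_k)^2\le a_k\Phi_k$.

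The matrix $B_k-g_kg_k^T/a_k$ annihilates $s_k$, and $y_k^Te_{k+1}=0$. Thus (2.1) implies (2.4).

For a skip, $\Phi_{k+1}=\Phi_k-2\alpha_kF_k+\alpha_k\delta_k$, which is the equality in (2.3). Moreover $H_{k+1}=H_k$, so

$$g_k^Ts_{k+1}=\frac{\alpha_{k+1}}{\alpha_k}s_k^Tg_{k+1}=0,\qquad e_k^TAe_{k+2}=e_k^TAe_{k+1}=F_{k+1}.\tag{2.6}$$

By Cauchy–Schwarz, $F_{k+1}^2\le F_kF_{k+2}$. This is the inequality $\theta_{k+1}\le\theta_k$. $\square$

### 2.2. The Square-Root Law

By (2.3), a block that makes little progress must end with a particularly poor step. By (2.4), a BFGS update after a poor step decreases $\Phi$ by a large amount. Balancing the two effects produces the square root.

**THEOREM 2.2.** *For every strictly convex quadratic, every $\phi\in[0,1]$ and every skipping pattern, the method with exact line searches satisfies*

$$F_N\le\frac{LR^2}{\max\{N,\,(1-\phi)T^2\}}.\tag{2.7}$$

*For BFGS it also satisfies*

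$$F_N\le\exp\left(\frac12-\frac{T}{\sqrt\kappa}\right)F_0.\tag{2.8}$$

*Proof.* We may assume that $F_N>0$. We have

$$\frac{F_k^2}{a_k}=\frac{\alpha_kF_k}{\theta_k}\ge\frac{F_k}{L\theta_k},\qquad \frac1{F_{k+1}}-\frac1{F_k}=\frac{\theta_k}{F_{k+1}}\ge\frac{\theta_k}{F_k}.\tag{2.9}$$

Since $\Phi_k$ is nonincreasing, (2.2) and (2.9) show that $1/F_k$ increases by at least $1/(LR^2)$ at each iteration. Hence $F_N\le LR^2/N$.

Let $l=l_j$ be the last iteration of block $j$. Over this block, let $\Delta_j$ be the decrease in $\Phi$ and $\Gamma_j$ the increase in $1/F$. For any $k$ in the block, (2.3), (2.4) and (2.9) give

$$L\Delta_j\ge\sum_{i=k}^{l-1}\frac{\delta_i}{\theta_i}+(1-\phi)\frac{F_l}{\theta_l}\ge\frac{1-\phi}{\theta_k}\left(\sum_{i=k}^{l-1}\delta_i+F_l\right)=(1-\phi)\frac{F_k}{\theta_k}.$$

Multiply by $\theta_k/F_k$ and sum over the block to obtain $L\Delta_j\Gamma_j\ge(1-\phi)r_j$. Consequently

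$$(1-\phi)T^2\le L\Big(\sum_j\sqrt{\Delta_j\Gamma_j}\Big)^2\le L\sum_j\Delta_j\sum_j\Gamma_j\le\frac{LR^2}{F_N}.$$

This proves (2.7).

Now let $\phi=0$ and $\ell=\sum_{k<N}\theta_k$, so that $F_N\le e^{-\ell}F_0$. By (2.3), $\sum_jr_j\theta_{l_j}\le\ell$. By (2.4), (2.9) and (2.5),

$$\sum_j\frac1{L\theta_{l_j}}\le\sum_{k<N}\frac{\Phi_k-\Phi_{k+1}}{F_k}=\frac{\Phi_0}{F_0}-\frac{\Phi_N}{F_N}+\sum_{k<N}\theta_k\frac{\Phi_{k+1}}{F_{k+1}}\le\frac{1+\ell}{\mu}.$$

Cauchy–Schwarz now gives $T^2\le\kappa\ell(1+\ell)\le\kappa(\ell+\frac12)^2$, and (2.8) follows. $\square$

*Example.* If no block is longer than $r$, then $T\ge N/\sqrt r$. BFGS therefore achieves $F_N\le\tau F_0$ as soon as

$$N\ge\sqrt{r\kappa}\left(\tfrac12+\log(1/\tau)\right).$$

The decisions to skip may depend on the iterates.

## 3. Quadratics on Which the Bounds Are Attained

To obtain lower bounds we describe the state of the method by a measure, choose the final state, and run the method backwards. When discussing one iteration we omit the subscript $k$ and write $+$ for $k+1$.

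### 3.1. The Iteration as a Map on Measures

Choose $V$ with $V^TBV=I$ and $V^TAV=\Lambda=\operatorname{diag}(\lambda_i)$. Let $\nu$ be the measure that places mass $(V^Tg)_i^2$ at $\lambda_i$, and let

$$W(z)=g^T(zB-A)^{-1}g=\int\frac{d\nu(\lambda)}{z-\lambda}.$$

The total mass of $\nu$ is $a$, its mean is $1/\alpha$, and $F=\int\lambda^{-1}d\nu$. Hence

$$\theta=\frac{a^2}{\int\lambda\,d\nu\,\int\lambda^{-1}d\nu}.\tag{3.1}$$

Every positive measure with $n$ atoms in $(0,\infty)$ is the initial measure of a problem in $n$ variables. Indeed, we may put the atoms on the diagonal of $A$ and the square roots of the masses in $g_0$.

**LEMMA 3.1.** *The measure $\nu$ and the decision to skip or update determine $\nu_+$. For a skip, $d\nu_+=(1-\alpha\lambda)^2d\nu$. For an update,*

$$1-\frac{zW(z)}a=\frac1{\chi(z)},\quad\text{where}\quad\chi(z)=1-\alpha z+\frac{\rho(z)}{1-\phi\rho(z)},\quad\rho(z)=\frac{zW_+(z)}a.\tag{3.2}$$

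*Proof.* For a skip, $V^Tg_+=(I-\alpha\Lambda)V^Tg$.

For an update it suffices to consider $z$ outside a finite set. Put $w=(zB-A)^{-1}g$ and $c=1-zW/a$. From $(zB-A)s=-\alpha zg-y$ we get $y^Tw=\delta-\alpha zW=\delta c$. Let $\hat B$ be the matrix (2.1) with $\phi=0$. Then

$$(z\hat B-A)w=c\,(g+zy),\qquad(z\hat B-A)s=(z-1)y.$$

Thus $(z\hat B-A)^{-1}g_+=w/c-s$, and

$$\hat W:=g_+^T(z\hat B-A)^{-1}g_+=W/c+\delta.$$

It follows that $z\hat W/a=1/c-1+\alpha z$. The Sherman–Morrison formula gives $W_+=\hat W/(1+\phi z\hat W/a)$, that is, $z\hat W/a=\rho/(1-\phi\rho)$. This proves (3.2). The same formulas express $W_+$ in terms of $W$, $a$ and $\alpha$. $\square$

### 3.2. Reversing an Iteration

Fix a small $\sigma>0$. We call a measure with finitely many atoms *split* if it has one *slow* atom $\xi\in(0,\sigma]$ and all its other atoms, the *fast* ones, lie in $[1,2]$. We denote the slow mass by $\beta$ and the total fast mass by $X\beta$. If $X>0$, we let $\pi$ be the fraction of the fast mass carried by the smallest fast atom. By (3.1),

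$$\theta\le\sigma\,(X+2+1/X).\tag{3.3}$$

Progress is therefore slow as long as $X$ is neither too large nor too small.

**LEMMA 3.2.** *Let $\nu_+$ be split, with $X_+>0$. Let $\zeta$ be the zero of $W_+$ between its two smallest atoms, and put $d\nu=(1-\lambda/\zeta)^{-2}d\nu_+$. Then an iteration that skips takes $\nu$ to $\nu_+$, and*

$$1\le XX_+\le\pi/\pi_+.\tag{3.4}$$

*After $i$ successive applications of this operation, starting from $\nu_+$, the value of $X$ lies within a factor $1/\pi_+$ of $X_+$ if $i$ is even, and of $1/X_+$ if $i$ is odd.*

*Proof.* We have $\int(\zeta-\lambda)\,d\nu=\zeta^2W_+(\zeta)=0$. Thus $\nu$ has mean $\zeta$, and Lemma 3.1 gives the first assertion.

Let $E$ denote the average over the fast part of $\nu_+$, and let

$$\omega(\lambda)=\frac{\zeta-\xi}{\lambda-\zeta}.$$

In passing from $\nu_+$ to $\nu$, the ratio of the mass at a fast atom $\lambda$ to the slow mass is multiplied by $\omega(\lambda)^2$. On the fast atoms $\omega$ is positive, and it attains its maximum $\bar\omega$ at the smallest one. Together with $W_+(\zeta)=0$, this gives

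$$X_+E\omega=1,\qquad X=X_+E\omega^2,\qquad\pi=\pi_+\bar\omega^2/E\omega^2.\tag{3.5}$$

So $XX_+=E\omega^2/(E\omega)^2\ge1$. The inequality $E\omega^2\le\bar\omega E\omega$ gives the upper bound in (3.4).

Let $c_1,\dots,c_i$ be the values of $XX_+$ in successive applications. Each is at least one. The upper bounds in (3.4) telescope, so their product is at most $1/\pi_+$. The final value of $X$ is $X_+^{(-1)^i}$ times the alternating product $c_ic_{i-1}^{-1}c_{i-2}\cdots$, which lies in $[\pi_+,1/\pi_+]$. $\square$

The loss in Lemma 3.2 does not grow with $i$, so blocks of any length can be reversed. When we reverse an update, we are free to choose both $a$ and $\alpha$.

**LEMMA 3.3.** *Let $\sigma,\varepsilon>0$ be smaller than a suitable absolute constant, and let $0<\alpha\le2$. Let $\nu_+$ be split, with $X_+\le1$. Put $a=\beta_+/\varepsilon$, and define $\rho$ and $\chi$ as in (3.2). The zeros of $\chi$ are positive and simple, and their number is one more than the number of atoms of $\nu_+$. Let $\nu$ have mass $a/(z|\chi'(z)|)$ at each zero $z$. Then:*

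1. *The measure $\nu$ has total mass $a$ and mean $1/\alpha$, and an iteration that updates takes it to $\nu_+$.*
2. *Its smallest atom $\xi$ and the mass $\beta$ of that atom satisfy*
$$1<\frac{\xi_+}{\xi}\le1+2\varepsilon(1-\phi+2\sigma),\qquad\frac{0.9}\varepsilon\le\frac{a-\beta}\beta\le\frac{1.1}\varepsilon.$$
3. *Suppose that the fast atoms of $\nu_+$ lie in $(t,t')$, where $1\le t<t'\le2$. If $\rho(t),\rho(t')<1$ and $\chi(t)\ge0>\chi(t')$, then $\nu$ is split and its fast atoms lie in $[t,t')$.*

*Proof.* Let $\nu_+$ have $n$ atoms. We have

$$\rho(z)=\rho(\infty)+\frac1a\int\frac{\lambda\,d\nu_+}{z-\lambda},\qquad\rho(\infty)=\varepsilon(1+X_+)<1.$$

Thus $\rho$ is a real rational function of degree $n$ that is finite at infinity and maps the upper half-plane into the lower one. The same holds for $\rho/(1-\phi\rho)$. Consequently

$$\chi(z)=c_0-\alpha z+\sum_{i=1}^n\frac{c_i}{z-\gamma_i},$$

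with $c_1,\dots,c_n>0$ and real $\gamma_1<\dots<\gamma_n$. This function decreases on each interval free of poles, and it has $n+1$ simple real zeros separated by the poles.

On $(-\infty,\xi_+)$ the function $\rho$ decreases from $\rho(\infty)$ to $-\infty$, so $\chi$ has no pole there. Also $\chi(0)=1$, and the limit of $\chi$ at $\xi_+$ from the left is $1-\alpha\xi_+-1/\phi<0$, where $1/0=\infty$. Hence the smallest zero $\xi$ lies in $(0,\xi_+)$.

*Part 1.* Partial fractions give

$$-\frac a{\chi(z)}=\int\frac{\lambda\,d\nu}{z-\lambda}.$$

Setting $z=0$ shows that $\nu$ has mass $a$, and letting $z\to\infty$ shows that its mean is $1/\alpha$. The right side therefore equals $zW(z)-a$. So (3.2) holds, and by Lemma 3.1 the successor of $\nu$ is $\nu_+$.

*Part 2.* Put $D=1/(1-\phi\rho(\xi))\in(0,1]$. The equation $\chi(\xi)=0$ gives

$$D\rho(\xi)=\alpha\xi-1,\qquad D=1-\phi+\phi\alpha\xi\le1-\phi+2\sigma.$$

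The slow atom of $\nu_+$ contributes $-G$ to $\rho(\xi)$, where $G=\varepsilon\xi/(\xi_+-\xi)$. The fast atoms contribute $O(\sigma)$ to $\rho(\xi)$ and $O(1)$ to $\rho'(\xi)$. Hence $DG=1+O(\sigma)$, and

$$\frac{\xi_+}\xi=1+\frac\varepsilon G=1+\varepsilon D\,(1+O(\sigma)),$$

$$\frac a\beta=\alpha\xi+D^2\xi|\rho'(\xi)|=\frac{(DG)^2}\varepsilon\,\frac{\xi_+}\xi+O(\sigma)=\frac{1+O(\varepsilon+\sigma)}\varepsilon.$$

Both estimates follow.

*Part 3.* The function $\rho$ decreases from $+\infty$ to $-\infty$ between consecutive atoms of $\nu_+$, and from $+\infty$ to $\rho(\infty)$ beyond the last atom. So $\gamma_i$ is the first point to the right of the $i$th atom at which $\rho=1/\phi$; if $\phi=0$, it is that atom itself. The conditions on $\rho$ imply that $\gamma_1$ is the only pole below $t$ and that all poles are below $t'$. The signs of $\chi(t)$ and $\chi(t')$ now show that the second zero is at least $t$ and that the last zero is less than $t'$. $\square$

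### 3.3. Blocks of Even Length

From now on, $\eta>0$ is a sufficiently small absolute constant. In the next construction the gradient is dominated alternately by its slow and its fast part. Every update falls on an iteration at which the fast part dominates.

**PROPOSITION 3.4.** *Let $\phi\in[0,1]$, and let $r_1,\dots,r_q$ be even. Let $0<\sigma\le\eta$, and let $\varepsilon_1,\dots,\varepsilon_q$ be positive with sum at most $\eta^2$. There are a quadratic in $q+1$ variables and a starting point with the following properties.*

1. *$(1-\eta)\sigma\le\mu\le\sigma$, and the other eigenvalues lie in $[1,2]$. In particular, $\kappa\le4/\sigma$.*
2. *$\theta_k\le3\sigma/\varepsilon_j$ for every iteration $k$ of block $j$.*
3. *If $l$ is the last iteration of block $j$, then $\delta_l\le2a_{l+1}/\varepsilon_j$, and $\nu_{l+1}$ is split with $X\le2\eta^2$.*
4. *The only atom of $\nu_N$ is $\sigma$.*

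*Proof.* Put $\varepsilon_{q+1}=0$ and

$$h_j=\frac{\varepsilon_j+\varepsilon_{j+1}}\eta,\qquad t_j=\frac32-\sum_{i>j}h_i.$$

Then $h_j\le\eta$ and $\frac32-2\eta\le t_j\le\frac32$. Let $\nu_N$ be the unit mass at $\sigma$. Working backwards, we maintain the following hypothesis: the measure $\nu_+$ after block $j$ is split, its fast atoms lie in $[t_j,3-t_j]$, and $X_+\le2\varepsilon_{j+1}$. This holds for $j=q$.

We reverse the update in block $j$ by Lemma 3.3 with $\varepsilon=\varepsilon_j$. The slow mass of $\nu_+$ is $a\varepsilon_j\le a\eta h_j$. Its fast mass is at most $2a\varepsilon_j\varepsilon_{j+1}\le a\eta^2h_j^2$. The points $t=t_{j-1}$ and $t'=3-t_{j-1}$ are at distance at least $h_j$ from the fast atoms. At both points, therefore,

$$\rho=O(\eta h_j),\qquad\rho'=O(\eta^2).$$

Since $\rho$ does not depend on $\alpha$, we can choose $\alpha$ so that $\chi(t)=0$. Then $\alpha t=1+O(\eta h_j)$, so $\frac12\le\alpha\le1$. Since $t'-t\ge2h_j$,

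$$\chi(t')=-\alpha(t'-t)+O(\eta h_j)<0.$$

Thus $\nu$ is split, its fast atoms lie in $[t,t')$, and $0.9\le\varepsilon_jX\le1.1$. Its smallest fast atom is $t$, with mass

$$\frac a{t|\chi'(t)|}=\frac a{\alpha t+O(\eta^2)}=a\,(1+O(\eta^2)).$$

Hence $\pi\ge0.9$. Also $\delta_l=\alpha\beta_+/\varepsilon_j\le2a_{l+1}/\varepsilon_j$.

Now reverse the $r_j-1$ skips by Lemma 3.2. The atoms do not move. After an even number of reversals $0.8\le\varepsilon_jX\le1.25$, and after an odd number $0.8\le X/\varepsilon_j\le1.25$. By (3.3), property 2 holds throughout the block. Since $r_j-1$ is odd, the first measure of the block has $X\le2\varepsilon_j$. This is the hypothesis for $j-1$.

The resulting measure $\nu_0$ has $q+1$ atoms. By Lemma 3.3, its slow atom is at least $\sigma\prod_j(1+3\varepsilon_j)^{-1}\ge(1-\eta)\sigma$. The problem with initial measure $\nu_0$ has all four properties. $\square$

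**THEOREM 3.5.** *Let $\phi\in[0,1]$, and let all block lengths be even. There are a strictly convex quadratic in $q+1$ variables and a starting point such that*

$$\kappa\le CT^2\qquad\text{and}\qquad F_N\ge\frac{F_0}2\ge\frac{LR^2}{2CT^2}.$$

*Proof.* Apply Proposition 3.4 with $\varepsilon_j=\eta^2\sqrt{r_j}/T$ and $\sigma=\eta^2/(6T^2)$. Then $\kappa\le24T^2/\eta^2$, and

$$\sum_{k<N}\theta_k\le3\sigma\sum_j\frac{r_j}{\varepsilon_j}=\frac12.$$

Hence $F_N=F_0\prod_k(1-\theta_k)\ge F_0/2$. Finally, $F_0\ge\mu R^2=LR^2/\kappa$. $\square$

*Remark.* The dimension is the smallest possible, because $q$ updates solve any problem in $q$ variables [8, Theorem 3.1]. Our example terminates at step $N+1$, which is exactly the bound $n+p$ of that theorem. One step earlier, half of the initial error remains.

*Example.* Let BFGS update on every $r$th iteration, with $r$ even, so that $T^2=qN=N^2/r$ for $N=qr$. Consider quadratics with $\kappa\le K$, where $K\ge Cr$. By Theorems 2.2 and 3.5, halving the error takes order $\sqrt{rK}$ iterations and order $\sqrt{K/r}$ updates in the worst case.

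### 3.4. Skipping Every Other Update: BFGS and DFP

For DFP the two terms subtracted in (2.4) nearly cancel. The next theorem shows that the resulting factor $1-\phi$ in (2.7) reflects the true behavior of the methods.

**THEOREM 3.6.** *Let $\phi\in[0,1]$, and let all blocks have length two, so that $N=2q$. There are a strictly convex quadratic in $q+1$ variables and a starting point such that*

$$\kappa\le C\,(N+(1-\phi)N^2)\qquad\text{and}\qquad F_N\ge\frac{F_0}2\ge\frac{LR^2}{2C\,(N+(1-\phi)N^2)}.$$

*Proof.* Put

$$\varepsilon=\frac\eta{1+(1-\phi)N},\qquad\sigma=\frac\varepsilon{6N}.$$

For a split measure whose fast atoms lie in $(1,2)$, define

$$M=\frac1\beta\,\max_{z\in\{1,2\}}\int_{(1,2)}\frac{d\nu}{|z-\lambda|}.$$

Note that $X\le M$. We start from the unit mass at $\sigma$ and work backwards. The hypothesis is that, between blocks, the fast atoms lie in $(1,2)$ and $M\le1$.

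Reverse an update by Lemma 3.3 with $\alpha=2/3$. Since $M_+\le1$, both $\rho(1)$ and $\rho(2)$ are $O(\varepsilon)$. Hence $\chi(1)\ge\frac14$ and $\chi(2)\le-\frac14$. The new measure is split, its fast atoms lie in $(1,2)$, and $0.9\le\varepsilon X\le1.1$. By (3.2), $|W(1)|$ and $|W(2)|$ are at most $5a$. Removing the contribution of the slow atom gives

$$M\le\frac{5a+2\beta}\beta=5X+7\le\frac8\varepsilon.$$

Next reverse the skip by Lemma 3.2, and mark the resulting quantities with a prime. On the fast atoms $\omega\ge(\zeta-\xi)/2$, so (3.5) gives $\zeta-\xi\le2/X\le3\varepsilon$. It follows that $\omega\le4\varepsilon$ on these atoms, and

$$M'\le16\varepsilon^2M\le128\varepsilon\le1.$$

This restores the hypothesis. By (3.4), we also have $\varepsilon/1.1\le X'\le1$.

By (3.3), every iteration satisfies $\theta_k\le3\sigma/\varepsilon=1/(2N)$. Thus $F_N\ge F_0/2$. By Lemma 3.3,

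$$\sigma/\mu\le\exp\big(\varepsilon N(1-\phi+2\sigma)\big)\le e^{2\eta}\le2.$$

Therefore $\kappa\le4/\sigma=24(N+(1-\phi)N^2)/\eta$. As before, $F_0\ge LR^2/\kappa$. $\square$

**COROLLARY 3.7.** *Suppose that line searches are exact and all blocks have length two. Over strictly convex quadratics of arbitrary dimension with $\kappa\le K$, the worst-case number of iterations needed to halve $f(x_k)-f(x_*)$ is within absolute constant factors of*

$$\min\left\{K,\ \sqrt{K/(1-\phi)}\right\}.$$

*In particular, it has order $\sqrt K$ for BFGS and order $K$ for DFP.*

*Proof.* For the upper bound use (2.7), together with $T^2\ge N^2/2$ and $LR^2\le\kappa F_0$. For the lower bound use Theorem 3.6 with the largest positive even $N$ such that $C(N+(1-\phi)N^2)\le K$. If there is no such $N$, then $K$ is bounded by an absolute constant and the claim is trivial. $\square$

## 4. Update Skipping with Limited Memory

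Suppose that $H$ is obtained from $I$ by BFGS updates with pairs $(d_i,Ad_i)$, where the $d_i$ are mutually conjugate and span a space $S$. In inverse form, each update is

$$H\mapsto\Pi_iH\Pi_i^T+\frac{d_id_i^T}{d_i^TAd_i},\qquad\Pi_i=I-\frac{d_i(Ad_i)^T}{d_i^TAd_i}.$$

The projectors $\Pi_i$ commute, and $\Pi_id_j=d_j$ for $j\ne i$. Their product $\Pi$ is the $A$-orthogonal projector onto $S^c$. Hence $H=\Pi\Pi^T+\sum_id_id_i^T/d_i^TAd_i$. If $g$ is orthogonal to $S$, then

$$Hg=\Pi g=g-\sum_i\frac{(Ad_i)^Tg}{d_i^TAd_i}\,d_i,\qquad g^THg=\|g\|^2.\tag{4.1}$$

By the proof of Lemma 2.1, this applies at every iteration of full-memory BFGS.

### 4.1. Keeping the Latest Pairs

L-BFGS [15] with skipping builds $H_k$ from $I$ and the $m$ latest pairs that were not skipped. In [8, §3.2] a run with $m=1$ in three variables was observed not to terminate within 100 iterations. The following theorem proves nontermination on suitable problems for every $m$, and shows that acceleration is lost as well.

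**THEOREM 4.1.** *Let $m\ge1$, let $r$ be even, and let $K>Cm$. There are a strictly convex quadratic in $m+2$ variables with $\kappa\le K$ and a starting point for which L-BFGS with memory $m$, exact line searches and blocks of length $r$ satisfies*

$$F_{k+1}\ge(1-Cm/K)\,F_k>0\qquad\text{for all }k\ge0.$$

*Proof.* Take $C=64/\eta^2$. Apply Proposition 3.4 with

$$\phi=0,\qquad q=m+1,\qquad\varepsilon_j=\varepsilon=\eta^2/q,\qquad\sigma=4/K.$$

Since $8\sigma/\varepsilon\le Cm/K<1$, it suffices to show that $\theta_k\le8\sigma/\varepsilon$ for all $k$. No pair is discarded before $x_N$ is reached, where $N=qr$. So L-BFGS agrees with BFGS up to that point, and the bound holds for $k<N$.

Let $d_1,\dots,d_q$ be the steps used in the first $q$ updates, and put $e=e_N$ and $g=g_N$. The vectors $d_1,\dots,d_q,e$ form a conjugate basis. We first bound $|g^TAd_j|$ from below.

Let $v$ be a unit eigenvector for $\mu$, and let $k\le N$ immediately follow an update. Proposition 3.4 and (4.1) give

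$$\frac{\|g_k\|^2}{(1+2\eta^2)\sigma}\le F_k=g_k^TA^{-1}g_k\le\frac{(v^Tg_k)^2}\mu+\|g_k\|^2.$$

Hence $(v^Tg_k)^2\ge\frac34\|g_k\|^2$, so each such gradient is within $30^\circ$ of the line spanned by $v$.

Write $d_j=s_l$. By (4.1), $g_l\in\operatorname{span}\{d_1,\dots,d_j\}$, so $g^Tg_l=0$. Therefore

$$\frac{(g^TAd_j)^2}{d_j^TAd_j}=\frac{(g^Tg_{l+1})^2}{\delta_l}\ge\frac{\|g\|^2\|g_{l+1}\|^2}{4\delta_l}\ge\frac\varepsilon8\|g\|^2.\tag{4.2}$$

We now show by induction that each later block starts with an error that is a nonzero multiple of $e$, and with a memory consisting of nonzero multiples of all the pairs $(d_i,Ad_i)$ except one. This is true at iteration $N$.

Suppose that $d_j$ is the missing vector. By (4.1), all errors and steps in the block lie in the plane $\operatorname{span}\{e,d_j\}$, and $\Pi$ projects onto this plane. The quantity $(\Pi g)^TA\Pi g$ is at least the left side of (4.2). Also $\|g\|^2/F_N=\sigma$, by property 4 of Proposition 3.4. The first iteration of the block therefore has

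$$\theta=\frac{\|g\|^4}{F_N\,(\Pi g)^TA\Pi g}\le\frac{8\sigma}\varepsilon.$$

Let $k$ and $k+1$ belong to the block. By (2.6) and the exact line search, $e_k$ and $e_{k+2}$ are both conjugate to $s_{k+1}$. Since all three vectors lie in a plane, $e_k$ and $e_{k+2}$ are parallel. Now (2.6) gives $F_kF_{k+2}=F_{k+1}^2$, so $\theta$ is constant on the block.

Since $r$ is even, the block ends with an error that is again a nonzero multiple of $e$. The last step is conjugate to this error, so it is a multiple of $d_j$. Its pair enters the memory and another pair leaves. This completes the induction. $\square$

### 4.2. Keeping Two Merged Pairs

The loss in Theorem 4.1 comes from the choice of what to keep. For BFGS, $\Phi_k$ is the squared distance from $e_k$ to the span of the stored steps. We can shrink that span without changing $\Phi_k$, provided that we retain the orthogonal projection of $e_k$ onto it. This projection is unknown, but it has the form $u_k+F_kw_k$ with computable $u_k$ and $w_k$. The method in Figure 4.1 keeps these two vectors.

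> Set $u_0=w_0=0$, and begin with no stored pairs. For $k=0,1,\dots$, while $g_k\neq0$:
>
> 1. Let $H_k$ be the BFGS matrix built from $I$ and the stored pairs. Take the step $s_k=-\alpha_kH_kg_k$ with an exact line search.
> 2. Set $u_{k+1}=u_k+\alpha_k\|g_k\|^2w_k+(s_k+\alpha_kg_k)$.
> 3. To skip, set $w_{k+1}=w_k$ and keep the stored pairs.
> 4. To update, set $w_{k+1}=w_k+g_k/\|g_k\|^2$. Replace the stored pairs by the pairs $(d,Ad)$, where $d$ runs through a conjugate basis of $\operatorname{span}\{u_{k+1},w_{k+1}\}$.

FIG. 4.1. *BFGS with two merged pairs.*

**THEOREM 4.2.** *On any strictly convex quadratic and for every skipping pattern, the method of Figure 4.1 satisfies*

$$F_N\le\min\left\{\frac{LR^2}{T^2},\ \exp\left(\frac12-\frac T{\sqrt\kappa}\right)F_0\right\}.$$

*It stores at most two pairs. At an update, the new pairs are computable linear combinations of the old pairs and $(s_k,y_k)$, so no additional products with $A$ are needed.*

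*Proof.* Let $S_k$ be the span of the stored vectors $d$, let $P_k$ be the orthogonal projector onto it, and put $\Phi_k=\operatorname{dist}(e_k,S_k)^2$. We prove by induction that

$$g_k\perp S_k,\qquad u_k,w_k\in S_k,\qquad P_ke_k=u_k+F_kw_k,\tag{4.3}$$

and we verify (2.2)–(2.5) with $\phi=0$ along the way. The case $k=0$ is clear.

Assume (4.3). By (4.1), $a_k=\|g_k\|^2$, the step $s_k$ is conjugate to $S_k$, and

$$c_k:=s_k+\alpha_kg_k\in S_k.$$

Step 2 reads $u_{k+1}=u_k+\delta_kw_k+c_k$, so $u_{k+1}\in S_k$. Also $g_{k+1}$ is orthogonal to

$$S'=S_k+\operatorname{span}\{s_k\}=S_k\oplus\operatorname{span}\{g_k\}.$$

Since $\Pi$ is an $A$-orthogonal projector, $\alpha_ka_k=s_k^TAs_k\le\alpha_k^2La_k$. Since $F_k=g_k^T(I-P_k)e_k$, we have $F_k^2\le a_k\Phi_k$. Finally, $\Phi_k\le\|e_k\|^2\le F_k/\mu$. This proves (2.2) and (2.5).

*Case I: a skip.* Here $S_{k+1}=S_k$, and

$$P_ke_{k+1}=u_k+F_kw_k+c_k=u_{k+1}+F_{k+1}w_{k+1},$$

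$$(I-P_k)e_{k+1}=(I-P_k)e_k-\alpha_kg_k.$$

The first equation completes the induction for (4.3). Taking squared norms in the second gives the equality in (2.3). The inequality in (2.3) follows from (2.6), which needs only $H_{k+1}=H_k$.

*Case II: an update.* The orthogonal projection of $e_{k+1}$ onto $S'$ is

$$P_ke_k+\frac{F_k}{a_k}g_k+s_k=u_k+s_k+F_kw_{k+1}=u_{k+1}+F_{k+1}w_{k+1}.$$

This vector belongs to $S_{k+1}\subseteq S'$, so it is also the projection onto $S_{k+1}$. Hence (4.3) persists, and

$$\Phi_{k+1}=\operatorname{dist}(e_{k+1},S')^2=\operatorname{dist}(e_k,S')^2=\Phi_k-F_k^2/a_k.$$

This is (2.4).

The proof of Theorem 2.2 used only (2.2)–(2.5) and $\Phi_0=R^2$, so both bounds follow.

For the last assertion, keep $u_k$ and $w_k$ as coordinate vectors in the stored basis. Formula (4.1) gives the coordinates of $c_k$, and $g_k=(c_k-s_k)/\alpha_k$. Thus $u_{k+1}$ and $w_{k+1}$ are known combinations of the stored vectors and, at an update, of $s_k$. Their images under $A$ are the same combinations of the stored images and $y_k$. One Gram–Schmidt step in the $A$ inner product then gives the new pairs. $\square$

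*Example.* Skip every other update. The method of Figure 4.1 reduces the error by a factor $\tau$ once $N\ge\sqrt{2\kappa}\,(\frac12+\log(1/\tau))$. By Theorem 4.1, L-BFGS with the latest pairs cannot offer a guarantee of this order unless $m$ is at least of order $\sqrt\kappa$.

## 5. Conclusions

On quadratics with exact line searches, finite termination hides large differences between ways of dropping information. For BFGS, a run of $r$ iterations with one matrix is worth at least order $\sqrt r$ accelerated steps, and in the worst case no more than that when all runs have even length. When every other update is skipped, DFP is the only fixed member of the convex Broyden class that loses the $\sqrt\kappa$ bound for halving the error. With an even update period, discarding old pairs from a memory of fixed size also loses acceleration. Merging them into two pairs preserves the full-memory bounds for every pattern.

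Some questions remain open. Our lower bounds do not cover blocks of odd length, and we have found the sharp dependence on $\phi$ only for blocks of length two. The full-memory lower bounds concern a fixed reduction of the error, so they do not show that the dependence of (2.8) on the accuracy is sharp for long blocks. We have not analyzed the merged method on nonquadratic functions or tested it numerically.
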